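\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\gb}{\mathbf g}
\newcommand{\vb}{\mathbf v}
\newcommand{\ub}{\mathbf u}
\newcommand{\eal}{\varepsilon_{\mathrm{align}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Short Proofs for Sign-based Random Reshuffling\\
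in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Liu and Xu proved that signSGD with random reshuffling (SignRR) reaches an
expected gradient norm of $O(\log(nT)/\sqrt{nT}+\eal)$, that the alignment term
$\eal$ cannot be dropped, and that a variance-reduced version (SignRVR) attains
$O(\sqrt{d/T})$ with no such term. We give shorter, self-contained proofs of all
three results, with their exact constants. The SignRR bound reduces to one
telescoping sum. The nonconvergence example follows from a finite alternating sum
and linearity of expectation, without a martingale or any independence. For
SignRVR we apply smoothness once per epoch and never compare two signs. The last
two arguments also prove more. The example holds for every nonincreasing schedule
starting at or below $1/2$, and SignRVR satisfies a sharper bound at the points
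where it computes a full gradient.
\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{align}
  \min_{\xb\in\RR^d} f(\xb),\qquad f(\xb):=\frac1n\sum_{i=0}^{n-1}f_i(\xb),
  \label{eq:problem}
\end{align}
whose components are smooth but need not be convex. The aim is to find a point
with a small gradient. An inexpensive way to try is to pass through the
components in shuffled order and move against the coordinatewise sign of each
component gradient. This is signSGD \citep{bernstein2018} with random
reshuffling, or SignRR.

\citet{qin2023} analyzed this method. Their main theorem bounds the average
$\ell_1$ gradient norm by a vanishing term plus a residual $\eal$, which records
how poorly the steps align with the full gradient. Two companion results complete
it. An example shows that the residual is needed, and a second theorem removes it
by variance reduction. Their upper bounds follow the loss of descent from step to
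step, using a one-step lemma and a case analysis of wrong signs. Their example is
treated as a martingale. This note asks:
\begin{center}
\emph{How little is needed to prove these results with the same constants?}
\end{center}
The answer comes from working with displacements. A signed step is a
displacement of known $\ell_\infty$ length, and the steps of an epoch can be added
before the objective is examined.

\textbf{The contributions} of this note are three proofs.
\begin{itemize}[leftmargin=*]
\item We prove the main SignRR bound (Theorem~\ref{thm:rr}) in one display. Once
$\eal$ is subtracted from the average gradient norm, the $\ell_1$ norms cancel and
a sum of smoothness inequalities remains. The gain here is modest: the original
proof is already short, and ours removes its intermediate lemma but rests on the
same inequality. Remark~\ref{rem:tight} shows that the resulting bound is attained.
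\item We prove that the residual is needed (Proposition~\ref{prop:example}) by
writing the trajectory in closed form and bounding it by an alternating sum. No
infinite series, conditional expectation or independence is used. The range of
initial stepsizes grows from $(0,1/4]$ to $(0,1/2]$, which is the largest possible.
\item We prove the SignRVR bound (Theorem~\ref{thm:rvr}) by treating an epoch as a
single step. The alignment deficit and both technical lemmas of \citet{qin2023}
drop out. The argument first gives a sharper inequality at the epoch anchors, and
their inequality follows in one more line.
\end{itemize}

\paragraph{Notation}
There are $T$ epochs and $N:=nT$ steps. The ranges of $t$ and $i$ in sums and
minima are $0\le t<T$ and $0\le i<n$. We put $H_{m,r}:=\sum_{k=1}^m k^{-r}$ and
$H_m:=H_{m,1}$, with empty sums equal to zero. The sign acts on each coordinate,
and $\sign(0)=0$. Hence $\norm{\sign(\vb)}_\infty\le1$ and
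$\ip{\vb}{\sign(\vb)}=\norm{\vb}_1$.

\section{Related Work}
The closest work is \citet{qin2023}, in the version formulated with $\eal$. The
algorithms, the example and the bounds reproved here are theirs. Our tools come
from two bodies of literature.

\paragraph{Sign-based methods}
Summing the smoothness inequality along directions that correlate with the
gradient is classical \citep{polyak1973}. For signSGD, \citet{bernstein2018}
control this correlation by isolating the coordinates with a wrong sign, and
recent analyses proceed in the same way \citep{jiang2026,tao2026}. A telescoped
bound with a residual for general sign oracles is discussed by
\citet[Appendix~A.7]{smirnova2026}. In place of the wrong-sign argument we use the
triangle inequality and norm duality, a device familiar from normalized gradient
methods \citep{cutkosky2021}. The use of $\ell_\infty$ smoothness for sign descent
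follows \citet{balles2020}.

Convex counterexamples for signSGD appear in \citet{karimireddy2019}.
\citet{li2026} give a two-sample classification problem on which reshuffled
signSGD fails along every path. On the positive side, \citet{chzhen2023} sign a
dithered version of the SVRG estimator of \citet{johnson2013}. They bound this
estimator through the anchor gradient, as we do, in order to calibrate the dither.
\citet{jiang2024} obtain a better dependence on $n$ with a different estimator and
independent sampling.

\paragraph{Random reshuffling}
Viewing an epoch as one inexact gradient step is a standard way to analyze
incremental and shuffled gradient methods
\citep{bertsekas2000,mishchenko2020,nguyen2021}. \citet{qin2023} point out that
the cancellation behind this view is lost once signs are taken. We observe that
the view still applies to SignRVR, where every estimator is close to the anchor
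gradient and no cancellation is required.

\section{Guarantees and Limits for SignRR}
This section states the main bound, the example, and the conditions that remove
the residual. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The algorithm}
Fix $\xb_0\in\RR^d$ and deterministic stepsizes $\gamma_t^i>0$. Let
$\pi^0,\pi^1,\ldots$ be independent uniform permutations of $\{0,\ldots,n-1\}$.
Epoch $t$ starts from $\xb_t^0:=\xb_t$, performs
\begin{align}
  \xb_t^{i+1}=\xb_t^i-\gamma_t^i\ub_t^i,\qquad
  \ub_t^i:=\sign(\vb_t^i),\qquad i=0,\ldots,n-1,
  \label{eq:update}
\end{align}
and ends at $\xb_{t+1}:=\xb_t^n$. SignRR is the choice
$\vb_t^i=\nabla f_{\pi_i^t}(\xb_t^i)$. We write
\begin{align*}
  \gb_t^i:=\nabla f(\xb_t^i),\qquad
  \Gamma:=\sum_{t,i}\gamma_t^i,\qquad
  \bar G:=\frac1\Gamma\sum_{t,i}\gamma_t^i\,\EE\norm{\gb_t^i}_1 .
\end{align*}
Since $\bar G$ is a weighted average, each upper bound on $\bar G$ is also an upper
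bound on $\min_{t,i}\EE\norm{\gb_t^i}_1$.

\subsection{The alignment bound}
The hypotheses are those of \citet{qin2023}.
\begin{assumption}\label{ass:lower}
The objective has a finite lower bound $f_*$. We set $\Delta_0:=f(\xb_0)-f_*$.
\end{assumption}
\begin{assumption}\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm, where $L>0$.
\end{assumption}
Their alignment residual is
\begin{align}
  \eal:=\frac1\Gamma\sum_{t,i}\gamma_t^i\,
  \EE\bigl[\norm{\gb_t^i}_1-\ip{\gb_t^i}{\ub_t^i}\bigr].
  \label{eq:align}
\end{align}

\begin{theorem}[\citealp{qin2023}, Section~3.2]\label{thm:rr}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold. For all stepsizes,
SignRR satisfies
\begin{align}
  \bar G\le\frac1\Gamma\Bigl(\Delta_0+\frac{dL}{2}\sum_{t,i}(\gamma_t^i)^2\Bigr)+\eal.
  \label{eq:rr}
\end{align}
In particular, if $\gamma_t^i=\gamma_0/\sqrt{nt+i+1}$ with $\gamma_0>0$, then
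\begin{align}
  \min_{t,i}\EE\norm{\nabla f(\xb_t^i)}_1\le\bar G
  &\le\frac{\Delta_0}{\gamma_0H_{N,1/2}}
    +\frac{dL\gamma_0}{2}\frac{H_N}{H_{N,1/2}}+\eal
  \label{eq:rr-harmonic}\\
  &\le\frac{\Delta_0}{2\gamma_0(\sqrt{N+1}-1)}
    +\frac{dL\gamma_0(1+\log N)}{4(\sqrt{N+1}-1)}+\eal .
  \label{eq:rr-explicit}
\end{align}
\end{theorem}

For a constant stepsize $\gamma$, inequality \eqref{eq:rr} reads
$\bar G\le\Delta_0/(N\gamma)+dL\gamma/2+\eal$. When $\Delta_0>0$, taking
$\gamma=\sqrt{2\Delta_0/(dLN)}$ gives
\begin{align}
  \bar G\le\sqrt{2dL\Delta_0/N}+\eal .
  \label{eq:rr-constant}
\end{align}

\begin{remark}[Error surrogates]
The comparison of $\eal$ with gradient errors needs no case analysis either.
Dropping indices,
\[
  \norm{\gb}_1-\ip{\gb}{\ub}
  =\bigl(\norm{\gb}_1-\norm{\vb}_1\bigr)+\ip{\vb-\gb}{\ub}
  \le2\norm{\vb-\gb}_1 .
\]
Conditional Cauchy--Schwarz gives
$\EE\norm{\vb-\gb}_1\le\EE\sum_j\bigl(\EE[(v_j-g_j)^2\mid\xb]\bigr)^{1/2}$.
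\citet{qin2023} denote the stepsize-weighted averages of these two sides by
$\delta_{\mathrm{abs}}$ and $\sigma_{\mathrm{rms}}$. Thus
$\eal\le2\delta_{\mathrm{abs}}\le2\sigma_{\mathrm{rms}}$.
\end{remark}

\begin{remark}[Equality]\label{rem:tight}
For every choice of $n,T,d$ and stepsizes, \eqref{eq:rr} is attained. Take
$f_i(\xb)=\frac L2\norm{\xb}_2^2$ for all $i$, $f_*=0$ and
$\xb_0=(\Gamma,\ldots,\Gamma)$. Every $\ub_t^i$ is then the all-ones vector, so
the smoothness inequality \eqref{eq:descent} is an equality at each step, and
$f(\xb_T)=f_*$. The proof of \eqref{eq:rr} makes no other estimate.
\end{remark}

\subsection{The residual cannot be dropped}
The following example is from \citet[Section~3.3]{qin2023}, who treat independent
permutations and the schedule $\eta_k=\gamma_0/\sqrt{k+1}$ with $\gamma_0\le1/4$.
Both components are $1$-smooth and $1$-strongly convex.

\begin{proposition}\label{prop:example}
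Take $d=1$, $n=2$, $f_0(x)=\frac12(x+2)^2$, $f_1(x)=\frac12(x-1)^2$ and $x_0=0$.
Run SignRR with $\gamma_t^i=\eta_{2t+i}$, where
$\frac12\ge\eta_0\ge\eta_1\ge\cdots>0$. Then $|x_t^i|\le\eta_0$ for every sequence
of permutations. If each $\pi^t$ is uniformly distributed, with any dependence
between epochs, then
\begin{align*}
  \EE|f'(x_t^i)|=\frac12\qquad\text{for all }t\ge0\text{ and }i\in\{0,1\}.
\end{align*}
\end{proposition}

Constant stepsizes and shuffle-once are therefore included. The threshold $1/2$
cannot be raised: if $\eta_0>1/2$, then $x_0^1=\pm\eta_0$ and
$\EE|f'(x_0^1)|=\eta_0$.

\subsection{Removing the residual under alignment}
Let $\mathcal R_t^i$ be the set of the $n-i$ indices not yet used in epoch $t$
before step $i$.

\begin{corollary}[\citealp{qin2023}, Sections~3.3 and~3.4]\label{cor:aligned}
In the setting of Theorem~\ref{thm:rr}, suppose that
$\eal\le(1-\rho)\bar G+B/\Gamma$ for some $\rho\in(0,1]$ and $B\ge0$. Then
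\begin{align}
  \bar G\le\frac1{\rho\Gamma}
  \Bigl(\Delta_0+\frac{dL}2\sum_{t,i}(\gamma_t^i)^2+B\Bigr).
  \label{eq:aligned}
\end{align}
The supposition holds with $B=0$ if, almost surely for all $t$ and $i$,
\begin{align}
  \frac1{n-i}\sum_{r\in\mathcal R_t^i}\ip{\gb_t^i}{\sign(\nabla f_r(\xb_t^i))}
  \ge\rho\norm{\gb_t^i}_1 .
  \label{eq:remaining}
\end{align}
\end{corollary}
So under \eqref{eq:remaining}, the bounds
\eqref{eq:rr-harmonic}--\eqref{eq:rr-constant} hold with $\eal$ deleted and the
remaining terms divided by $\rho$.

\paragraph{Comparison with the original proofs.}
For Theorem~\ref{thm:rr}, \citet{qin2023} insert the alignment deficit into a
one-step lemma, rearrange, and sum. We cancel the deficit at the outset. For the
example, they derive separate recurrences for the middle and the end of an epoch,
sum an infinite series, and confine the iterates by a two-stage induction. They
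then compute the means by conditioning on past epochs. In our proof, one
alternating sum confines all iterates at once, and the means are read from the
closed form.

\section{Variance Reduction, One Epoch at a Time}
SignRVR computes the full gradient at the \emph{anchor} $\xb_t$ of each epoch and
runs \eqref{eq:update} with
\begin{align}
  \vb_t^i=\nabla f(\xb_t)+\nabla f_{\pi_i^t}(\xb_t^i)-\nabla f_{\pi_i^t}(\xb_t).
  \label{eq:estimator}
\end{align}
We keep the notation $\gb_t^i$, $\Gamma$ and $\bar G$, and put
$S_t:=\sum_i\gamma_t^i$ and $Q_t:=\sum_i(\gamma_t^i)^2$.

\begin{theorem}\label{thm:rvr}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold. For all stepsizes and
every sequence of component indices, SignRVR satisfies
\begin{align}
  \sum_tS_t\norm{\nabla f(\xb_t)}_1
  &\le\Delta_0+dL\sum_t\Bigl(\frac32S_t^2-Q_t\Bigr),
  \label{eq:anchor}\\
  \sum_{t,i}\gamma_t^i\norm{\nabla f(\xb_t^i)}_1
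  &\le\Delta_0+dL\sum_t\Bigl(2S_t^2-\frac32Q_t\Bigr).
  \label{eq:inner}
\end{align}
In particular, $\Gamma\bar G$ is at most the right-hand side of \eqref{eq:inner}.
\end{theorem}

Inequality \eqref{eq:inner} is the bound of \citet[Section~4]{qin2023}, and we
deduce it from \eqref{eq:anchor}. Their rates follow by the substitutions they use.

\begin{corollary}\label{cor:rvr}
In the setting of Theorem~\ref{thm:rvr}, the schedule
$\gamma_t^i=\gamma_0/\sqrt{nt+i+1}$ gives
\begin{align*}
  \bar G\le\frac{\Delta_0+2dLn\gamma_0^2(4+H_{T-1})}{\gamma_0H_{N,1/2}}.
\end{align*}
A constant stepsize $\gamma$ gives
\begin{align*}
  \bar G\le\frac{\Delta_0}{N\gamma}+dL\Bigl(2n-\frac32\Bigr)\gamma,
  \qquad
  \min_t\norm{\nabla f(\xb_t)}_1
  \le\frac{\Delta_0}{N\gamma}+dL\Bigl(\frac{3n}2-1\Bigr)\gamma .
\end{align*}
If $\Delta_0>0$, the minima of these two bounds over $\gamma$ are, respectively,
\begin{align*}
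  2\sqrt{\frac{dL\Delta_0}{T}\Bigl(2-\frac3{2n}\Bigr)}
  \qquad\text{and}\qquad
  2\sqrt{\frac{dL\Delta_0}{T}\Bigl(\frac32-\frac1n\Bigr)} .
\end{align*}
\end{corollary}

\begin{remark}
SignRVR already evaluates every $\nabla f(\xb_t)$, so it can return the best anchor
without further gradient calls. The guarantee for this output holds on every run,
and for $n\ge2$ its constant is smaller than that of the bound on $\bar G$.
\end{remark}

\begin{remark}
The original proof compares $\vb_t^i$ with the moving gradient $\gb_t^i$, converts
the error into an alignment deficit by the wrong-sign lemma, and applies the
one-step lemma $n$ times per epoch. We compare $\vb_t^i$ with the fixed vector
$\nabla f(\xb_t)$. The inner products with this vector add up to one inner product
with $\xb_t-\xb_{t+1}$, so values of $f$ inside the epoch never appear. Both
proofs use the bound on the distance from the anchor and the expansion of $S_t^2$.
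\end{remark}

\section{Conclusions}
The upper bounds of \citet{qin2023} follow from one smoothness inequality, applied
to each step for SignRR and to each epoch for SignRVR. Their counterexample follows
from the bound on an alternating sum with nonincreasing terms. The first proof is a
condensed form of the original. The other two take different routes and reach
stronger conclusions. The orders of convergence are unchanged, and whether
reshuffling can improve the rate of SignRVR is not addressed here.

\appendix
\section{Proofs}\label{app:proofs}
We use Assumption~\ref{ass:smooth} in two standard forms. Since
$\norm{\cdot}_1\le\sqrt d\,\norm{\cdot}_2\le d\,\norm{\cdot}_\infty$, every
$h\in\{f,f_0,\ldots,f_{n-1}\}$ satisfies
\begin{align}
  \norm{\nabla h(\xb)-\nabla h(\yb)}_1\le dL\norm{\xb-\yb}_\infty .
  \label{eq:lipschitz}
\end{align}
Hence $\ip{\nabla f(\xb+\theta(\yb-\xb))-\nabla f(\xb)}{\yb-\xb}
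\le\theta\,dL\norm{\xb-\yb}_\infty^2$ for $\theta\in[0,1]$, and integration over
$\theta$ gives
\begin{align}
  \ip{\nabla f(\xb)}{\xb-\yb}\le f(\xb)-f(\yb)+\frac{dL}2\norm{\xb-\yb}_\infty^2 .
  \label{eq:descent}
\end{align}

\subsection{Proof of Theorem~\ref{thm:rr}}
\begin{proof}
Use \eqref{eq:align} and $\gamma_t^i\ub_t^i=\xb_t^i-\xb_t^{i+1}$, and then sum
\eqref{eq:descent} along the path:
\begin{align*}
  \Gamma(\bar G-\eal)
  =\EE\sum_{t,i}\ip{\nabla f(\xb_t^i)}{\xb_t^i-\xb_t^{i+1}}
  \le f(\xb_0)-\EE f(\xb_T)+\frac{dL}2\sum_{t,i}(\gamma_t^i)^2 .
\end{align*}
As $f(\xb_T)\ge f_*$, this proves \eqref{eq:rr}. The diminishing schedule has
$\Gamma=\gamma_0H_{N,1/2}$ and $\sum_{t,i}(\gamma_t^i)^2=\gamma_0^2H_N$, which gives
\eqref{eq:rr-harmonic}. The integral comparisons $H_{N,1/2}\ge2(\sqrt{N+1}-1)$ and
$H_N\le1+\log N$ give \eqref{eq:rr-explicit}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
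\begin{proof}
Put $\xi_{2t+i}:=(-1)^{\pi_i^t}$ and $z_k:=-\sum_{j<k}\eta_j\xi_j$. Because
$\xi_{2t+1}=-\xi_{2t}$, epoch $t$ contributes to $z_k$ a term of modulus
$\eta_{2t}-\eta_{2t+1}$ if it is complete, and of modulus $\eta_{2t}$ if it is half
complete. The stepsizes are nonincreasing, so
\begin{align*}
  |z_k|\le\sum_{j<k}(-1)^j\eta_j\le\eta_0\le\frac12 .
\end{align*}
On $[-\frac12,\frac12]$ we have $\sign(f_r')=(-1)^r$ for $r=0,1$. Step $k$ of SignRR
therefore sends $z_k$ to $z_{k+1}$, and $z_0=x_0$ gives $x_t^i=z_{2t+i}$. Finally,
$f'(x)=x+\frac12$, so $|f'(z_k)|=z_k+\frac12$. This has mean $\frac12$ because each
$\xi_j$ has mean zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:aligned}}
\begin{proof}
Inserting the supposition into \eqref{eq:rr} and solving for $\bar G$ gives
\eqref{eq:aligned}. Given all indices used before step $(t,i)$, the point $\xb_t^i$
is fixed and $\pi_i^t$ is uniform on $\mathcal R_t^i$. So \eqref{eq:remaining}
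implies $\EE\ip{\gb_t^i}{\ub_t^i}\ge\rho\,\EE\norm{\gb_t^i}_1$, and hence
$\eal\le(1-\rho)\bar G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rvr}}
\begin{proof}
Fix $t$, and let $\gb:=\nabla f(\xb_t)$ and $\tau_i:=\sum_{r<i}\gamma_t^r$ for
$0\le i\le n$. Then $\norm{\xb_t^i-\xb_t}_\infty\le\tau_i$, $\tau_n=S_t$, and
expanding $S_t^2$ gives $2\sum_i\gamma_t^i\tau_i=S_t^2-Q_t$. By
\eqref{eq:estimator} and \eqref{eq:lipschitz},
$\norm{\vb_t^i-\gb}_1\le dL\tau_i$. Using this twice,
\begin{align*}
  \norm{\gb}_1\le\norm{\vb_t^i}_1+dL\tau_i
  =\ip{\vb_t^i}{\ub_t^i}+dL\tau_i
  \le\ip{\gb}{\ub_t^i}+2dL\tau_i .
\end{align*}
Multiply by $\gamma_t^i$, sum over $i$, and apply \eqref{eq:descent} once:
\begin{align*}
  S_t\norm{\gb}_1
  \le\ip{\gb}{\xb_t-\xb_{t+1}}+dL(S_t^2-Q_t)
  \le f(\xb_t)-f(\xb_{t+1})+dL\Bigl(\frac32S_t^2-Q_t\Bigr).
\end{align*}
Summing over $t$ and using $f(\xb_T)\ge f_*$ proves \eqref{eq:anchor}. By
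\eqref{eq:lipschitz}, $\norm{\gb_t^i}_1\le\norm{\gb}_1+dL\tau_i$, so
$\sum_i\gamma_t^i\norm{\gb_t^i}_1\le S_t\norm{\gb}_1+\frac{dL}2(S_t^2-Q_t)$.
Thus \eqref{eq:anchor} implies \eqref{eq:inner}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rvr}}
\begin{proof}
The diminishing schedule has $S_0\le2\gamma_0\sqrt n$ and
$S_t\le\gamma_0\sqrt{n/t}$ for $t\ge1$, so
$\sum_tS_t^2\le n\gamma_0^2(4+H_{T-1})$. Insert this into \eqref{eq:inner}, discard
the terms $Q_t$, take expectations and divide by $\Gamma=\gamma_0H_{N,1/2}$. For a
constant stepsize, insert $S_t=n\gamma$ and $Q_t=n\gamma^2$ into \eqref{eq:inner}
and \eqref{eq:anchor}, and divide by $N\gamma$. Each resulting bound has the form
$a/\gamma+b\gamma$, whose minimum $2\sqrt{ab}$ is attained at $\gamma=\sqrt{a/b}$.
\end{proof}

\end{document}
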